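# Sharp Finite-Time Analysis of Minimax Q-Learning under Adaptive Play

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax Q-learning, finite-time analysis, adaptive sampling, comparison systems, lower bounds.

## Summary

An opponent in a game reacts to what has happened, so the samples seen by minimax Q-learning (MQL) need not be independent. This paper determines what such reactions cost. We find the worst-case error of constant step-size MQL and of its Boltzmann variant up to universal constants, at every iteration. For each fixed game, we also find the exact leading term of the largest long-run error that adaptive sampling can cause.

## Contribution(s)

1. We bound the error of MQL under history-dependent sampling, for alternating and simultaneous moves, and extend the bound to Boltzmann MQL.
   **Context:** Jeong & Lee (2025) assume i.i.d. samples. Our bounds imply both of their main theorems and improve them by polynomial factors.
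2. We prove matching lower bounds, including the dependence on how strongly the sampling may adapt.
   **Context:** The bounds of Li et al. (2024) and Peng (2026) concern one player with a fixed behavior policy, and are tight up to logarithmic factors.
3. We identify the worst long-run error of every game with leading constant one.
   **Context:** This result is asymptotic in the step-size and the exploration probability. We know of no earlier result of this type for adaptive sampling, even with one player.

## Abstract

Consider a zero-sum Markov game with effective horizon $H$, $n$ state-action triples, and $m$ actions for the player who has more. Suppose that each sampling probability is at least $d_{\min}$ and may vary with the history by a factor $\kappa$. For sufficiently many states, the worst-case number of samples that constant step-size MQL needs for accuracy $\varepsilon$ is, up to universal constants,
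$$\frac{H^4\ln\frac{m\kappa^2}{2\kappa-1}+H^3\ln(2n)}{d_{\min}\varepsilon^2}\,\ln\frac H\varepsilon .$$
If only the floor $d_{\min}$ is imposed, the worst long-run error of a fixed game at step-size $\alpha$ has scale $\sqrt{\alpha\ln(1/d_{\min})}$. Its exact leading term is given by two explicit fixed-point equations.

## 1 Introduction

MQL (Littman, 1994) extends Q-learning to two-player zero-sum Markov games (Shapley, 1953). Jeong & Lee (2025) analyzed its constant step-size form by placing it between two single-player iterations. With $H=1/(1-\gamma)$ and i.i.d. sampling probabilities in $[d_{\min},d_{\max}]$, the non-vanishing term of their Euclidean error bound is
$$27\sqrt\alpha\,n\,d_{\max}\,d_{\min}^{-3/2}H^{5/2}.\tag{1}$$

Independence excludes $\epsilon$-greedy play and any opponent who learns. Dropping it changes the behavior of the algorithm. A player can repeat an action until its estimate happens to be too high and then avoid it, so that the error stays in the table. Bootstrapping then accumulates these errors.

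We quantify this effect in three ways:

- Theorem 1 gives an explicit bound in which adaptivity acts as a multiplier of the number of actions.
- Theorem 2 shows that the bound is optimal up to a universal constant. Theorem 4 gives both statements for Boltzmann MQL.
- Theorem 3 gives the exact leading term for every game, with no assumption of action gaps or unique equilibria.

## 2 Preliminaries and problem formulation

**Two-player zero-sum Markov game.** Let $\mathcal X=\mathcal S\times\mathcal A\times\mathcal B$ be the finite set of triples $x=(s,a,b)$. The user picks $a$ and maximizes, and the adversary picks $b$ and minimizes. The transition law is $P(\cdot|x)$, the rewards satisfy $|r(x,s')|\le1$, and $\gamma\in[0,1)$.

For alternating moves, put $V_Q(s)=\max_a\min_bQ(s,a,b)$. For simultaneous moves, let $V_Q(s)$ be the mixed value of the matrix $Q(s,\cdot,\cdot)$. Section 3 covers both. The operator
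$$(TQ)(x)=\sum_{s'}P(s'|x)\,[r(x,s')+\gamma V_Q(s')]$$
has a unique fixed point $Q^*$, and $V^*=V_{Q^*}$. The norm $\|\cdot\|$ is the maximum norm. Vector inequalities and additions of scalars are entrywise.

**Minimax Q-learning and its smooth variant.** Let $\mathcal F_k$ contain everything before step $k$, including private randomness. A *sampling rule* draws $x_k$ from an $\mathcal F_k$-measurable distribution $p_k$. Then $s_k'\sim P(\cdot|x_k)$ is drawn, and one entry changes:
$$Q_{k+1}(x_k)=(1-\alpha)Q_k(x_k)+\alpha\,[r(x_k,s_k')+\gamma V_{Q_k}(s_k')].$$
Boltzmann MQL, with iterates $Q_k^{bz}$, replaces $\max_a\min_b$ by $h_a^{\omega}h_b^{-\omega}$. Here $\omega>0$ and $h^{\pm\omega}(v)=\sum_iv_ie^{\pm\omega v_i}/\sum_ie^{\pm\omega v_i}$.

Throughout, $\alpha\in(0,1)$ and $\|Q_0\|\le H$. Hence $Q^*$ and all iterates have norm at most $H$.

**Assumption 1.** *There are numbers $\kappa\ge1$ and $d(x)\ge d_{\min}>0$ such that $d(x)\le p_k(x)\le\kappa d(x)$ almost surely for all $k$ and $x$.*

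Every i.i.d. rule with full support has $\kappa=1$, however uneven its distribution. Every rule with $p_k\ge d_{\min}$ satisfies the assumption with $\kappa=1/d_{\min}$.

**Definition 1.** *We use the following quantities:*

*(i) Sizes: $n=|\mathcal X|$ and $m=\max(|\mathcal A|,|\mathcal B|)$.*

*(ii) Initial error and decay rate: $D_0=\|Q_0-Q^*\|$ and $\rho=1-\alpha d_{\min}/H$.*

*(iii) Adaptivity factor: $\hat\kappa=\kappa^2/(2\kappa-1)=1+(\kappa-1)^2/(2\kappa-1)\le\kappa$.*

*(iv) Complexity: $L=H\ln(\hat\kappa m)+\ln(2n)$.*

**Reflection.** The sequence $-Q_k$ follows the same recursion with rewards $-r$ and value map $Q\mapsto-V_{-Q}$. Like $V_Q$, this map is monotone, commutes with adding constants, and vanishes at zero. Bounds from below therefore follow from bounds from above.

## 3 Finite-time analysis of minimax Q-learning

### 3.1 Overview of the proposed analysis

We compare $Q_k$ with a concave function of $Q^*$. The comparison holds for exponential moments, which avoids a union bound over time. We then construct games and sampling rules that attain the resulting bound. Finally, we find comparison systems that are exact to first order for a given game.

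### 3.2 Upper and lower comparisons

The first step is the policy-freezing device of Jeong & Lee (2025).

**Lemma 1.** *For each $s$ there are probability vectors $\pi_{s,a}$ on $\mathcal X$, indexed by $a\in\mathcal A$, such that $V_Q(s)\le\max_a\langle\pi_{s,a},Q\rangle$ for all $Q$, with equality at $Q^*$. The reflected map has the same property with $|\mathcal B|$ vectors.*

*Proof.* Let $\pi_{s,a}$ be the law of $(s,a,b)$ when $b$ follows an optimal strategy for $Q^*(s,\cdot,\cdot)$. This is a best reply to $a$ for alternating moves, and an optimal mixed strategy for simultaneous moves. For the reflected map, fix an optimal strategy of the user instead. □

**Proposition 1.** *Let $0<\theta\le1/(5H)$, and define*
$$f(u)=u+\theta(H^2-u^2),\qquad \eta(x,s')=r(x,s')+\gamma f(V^*(s'))-f(Q^*(x)).$$
*Then, for all $x$, $s$ and $Q$,*
$$\sum_{s'}P(s'|x)e^{\theta\eta(x,s')}\le1,\qquad V_Q(s)-f(V^*(s))\le\max_a\langle\pi_{s,a},Q-f(Q^*)\rangle.\tag{2}$$

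**Proposition 2.** *Let Assumption 1 hold, $\alpha\le1/2$, $0<\theta\le1/(5H)$ and $\lambda=\theta/\alpha$. For all $k$ and $x$,*
$$\mathbb E\exp\big\{\lambda\big(Q_k(x)-Q^*(x)-D_0\rho^k-5\theta H^2\big)\big\}\le(\hat\kappa|\mathcal A|)^H.$$
*The same holds with $Q^*(x)-Q_k(x)$ in place of $Q_k(x)-Q^*(x)$ and $|\mathcal B|$ in place of $|\mathcal A|$.*

Both propositions are proved in Appendix A.

### 3.3 Finite-time error bound

**Theorem 1.** *Under Assumption 1, for all $k\ge0$,*
$$\mathbb E\|Q_k-Q^*\|\le D_0\rho^k+5H\sqrt{\alpha L}.\tag{3}$$
*With $L+\ln(1/\delta)$ in place of $L$, the right side bounds $\|Q_k-Q^*\|$ with probability at least $1-\delta$. For the overestimation $\|(Q_k-Q^*)^+\|$, one may replace $m$ by $|\mathcal A|$.*

*Proof.* If $\sqrt{\alpha L}>2/5$, use $\|Q_k-Q^*\|\le2H$. Otherwise $\alpha<1/2$, and $\theta=\sqrt{\alpha L}/(2H)$ is admissible. Summing Proposition 2 over entries and signs gives
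$$\mathbb E\exp\{\lambda(\|Q_k-Q^*\|-D_0\rho^k-5\theta H^2)\}\le e^L.$$
Jensen's inequality gives (3), since $5\theta H^2+L/\lambda=4.5H\sqrt{\alpha L}$. For the tail bound, choose $\theta$ with the enlarged $L$ and use Markov's inequality. For the overestimation, sum over one sign and add $1$ to account for the positive part. □

For i.i.d. samples, (3) gives the Euclidean bound
$$\mathbb E\|Q_k-Q^*\|_2\le2\sqrt nH\rho^k+5\sqrt{2\alpha nH^3\ln(2n)}.$$
The term (1) is at least $27\sqrt\alpha\,n^{3/2}H^{5/2}$, and the transient part of that bound is at least $6n^{3/2}H\rho^k$. Thus (3) implies Theorem 1 of Jeong & Lee (2025).

### 3.4 Matching lower bound

Fix $\mathcal S,\mathcal A,\mathcal B,\gamma,\alpha,d_{\min}$ and $\kappa$. Let $\mathcal E_k$ be the supremum of $\mathbb E\|Q_k-Q^*\|$ over games, initial tables, and rules satisfying Assumption 1. The symbol $\asymp$ denotes equality up to universal constant factors.

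**Theorem 2.** *Suppose that $\gamma\ge1/2$, $|\mathcal S|\ge H^2+2$ and $d_{\min}\le1/(2\kappa n)$. For all $\alpha\in(0,1)$ and $k\ge0$,*
$$\mathcal E_k\asymp H\rho^k+H\min\{1,\sqrt{\alpha L}\}.$$
*Consequently, if $\varepsilon/H$ is below a universal constant, the least $k$ for which some step-size gives $\mathcal E_k\le\varepsilon$ satisfies*
$$k\asymp\frac{H^4\ln(\hat\kappa m)+H^3\ln(2n)}{d_{\min}\varepsilon^2}\ln\frac H\varepsilon.\tag{4}$$

*Proof sketch.* The payoff is decided by the majority of about $H$ fair coins. The adversary avoids an entry while its recent coins are favorable. Each coin then looks biased to MQL, and the majority amplifies this bias by $\sqrt H$. Appendix B gives the full proof. □

Adaptivity can cost a power of the horizon. Take $|\mathcal A|=1$, $|\mathcal B|=2$, $|\mathcal S|=\lceil H^2\rceil+2$ and $\alpha\le1/H$. Under any i.i.d. rule, the long-run overestimation is $O(H\sqrt{\alpha\ln H})$. In Appendix B, an adversary who varies only its own action probabilities, by a factor of two, raises it to order $H^{3/2}\sqrt\alpha$.

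### 3.5 Exact comparison systems for every game

Now fix a game. Let $\sigma(x)^2$ be the variance of $r(x,s')+\gamma V^*(s')$ under $P(\cdot|x)$. Write $Q^{x\leftarrow z}$ for $Q$ with entry $x$ replaced by $z$.

**Definition 2.** *For a vector $w\ge0$, let*
$$F_x(Q,z)=z-(TQ^{x\leftarrow z})(x),\qquad\Phi_x(Q,z)=\int_{-\infty}^zF_x(Q,u)^+\,du,$$
$$(\Psi_wQ)(x)=\max\{z:2\Phi_x(Q,z)\le w(x)^2\}.$$
*For $t>0$, let $Q_t^U$ be the fixed point of $\Psi_{t\sigma}$. Let $Q_t^L$ be the negative of the corresponding fixed point for the reflected problem. Put*
$$\Gamma(t)=\max\{\|Q_t^U-Q^*\|,\ \|Q_t^L-Q^*\|\}.$$

Appendix C shows that $\Psi_w$ is a $\gamma$-contraction and that $t\|\sigma\|\le\Gamma(t)\le H^{3/2}t\|\sigma\|$.

**Theorem 3.** *Fix any game, and put $t=\sqrt{\alpha\ln(1/d_{\min})}$. As $d_{\min}\to0$ and $t\to0$, at any relative speed,*
$$\sup_{\text{rules with }p_k\ge d_{\min}}\ \limsup_{k\to\infty}\ \mathbb E\|Q_k-Q^*\|=\Gamma(t)+o(t).$$
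*In particular, the left side is $(1+o(1))\Gamma(t)$ whenever $\sigma\ne0$.*

*Proof sketch.* With the other entries frozen, entry $x$ needs about $\alpha^{-1}\exp\{2\Phi_x(Q,z)/(\alpha\sigma(x)^2)\}$ updates to reach level $z$. Forced exploration erases an error in about $1/(\alpha d_{\min})$ steps. Equating the two times gives $\Psi_{t\sigma}$. No rule can keep the table above its fixed point, and raising one entry at a time reaches it. Appendix D gives the full proof. □

Two cases are explicit.

- If $P(s|s,a,b)=0$ for all triples, then $\Psi_wQ=TQ+w$. So $Q_t^U$ and $Q_t^L$ are the optimal Q-functions for the rewards $r+t\sigma$ and $r-t\sigma$.
- Suppose that $T$ is affine near $Q^*$, with linear part $\gamma P^*$. This holds for alternating moves with unique optimal actions. Locally, $2\Phi_x=(F_x^+)^2/(1-\gamma P^*(x,x))$. Hence, for small $t$,
$$\Gamma(t)=t\,\|(I-\gamma P^*)^{-1}\tilde\sigma\|,\qquad\tilde\sigma(x)=\sigma(x)\sqrt{1-\gamma P^*(x,x)}.\tag{5}$$

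## 4 Finite-time analysis of Boltzmann MQL

In this section moves are alternating. Define $\mathcal E_k^{bz}$ in the same way as $\mathcal E_k$.

**Theorem 4.** *Under Assumption 1, for all $k\ge0$ and $\omega>0$,*
$$\mathbb E\|Q_k^{bz}-Q^*\|\le D_0\rho^k+5H\sqrt{\alpha L}+\frac{\gamma H\ln m}{\omega}.\tag{6}$$
*Under the conditions of Theorem 2,*
$$\mathcal E_k^{bz}\asymp H\rho^k+H\min\Big\{1,\ \sqrt{\alpha L}+\frac{\ln m}\omega\Big\}.$$
*Theorem 3 also holds for $Q_k^{bz}$ if $1/\omega=o(t)$.*

*Proof sketch.* On the same samples, the two algorithms stay within $\gamma H\ln(m)/\omega$ of each other. A deterministic game shows that this term is needed. Appendix E gives the full proof. □

For $\kappa=1$, multiplying (6) by $\sqrt n$ gives a term-by-term improvement of Theorem 4 of Jeong & Lee (2025). The lower bound shows that no choice of $\omega$ improves the worst-case order.

## 5 Numerical example

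We evaluate (5) for the two-state game in Appendix O of Jeong & Lee (2025), where $\gamma=0.9$. The optimal triples are $(1,1,2)$ and $(2,2,2)$, and $V^*(1)-V^*(2)=19/59$.

At these triples, $\tilde\sigma\approx(0.402,0.037)$ and $(I-\gamma P^*)^{-1}\tilde\sigma\approx(1.791,1.481)$. The largest entry of the full vector occurs at $(1,1,1)$ and is about $2.47$. In the limit of Theorem 3, the worst long-run error in this game is therefore about $2.47\sqrt{\alpha\ln(1/d_{\min})}$.

## 6 Related work

Lee (2023) and Jeong & Lee (2025) give finite-time bounds for MQL with i.i.d. samples. Lee (2026) treats the two signs of the Q-learning error separately.

For one player and a fixed behavior policy, Li et al. (2024) established the $H^4/\varepsilon^2$ rate up to logarithms. Peng (2026) improved its transient term. Peng's proof uses the quadratic certificate $2HQ^*-(Q^*)^2$ and Bellman envelopes with a standard-deviation bonus. These are the closest antecedents of our function $f$, of Lemma 3, and of Definition 2. Those envelopes are upper estimates, whereas Theorem 3 identifies the ones that are attained. Zhang & Xie (2026) characterize the steady-state bias under non-adaptive sampling, where optimal-action ties produce a bias of order $\sqrt\alpha$.

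Qu & Wierman (2020) allow history-dependent sampling. With decreasing step-sizes, their theorem gives $\tilde O(H^5/(d_{\min}^2\varepsilon^2))$ samples in our setting. Nanda & Chen (2025) obtain an $H^5/\varepsilon^2$ rate for smooth time-varying policies. These two papers, Li et al. and Peng all treat single trajectories that Assumption 1 need not cover. Our results do not replace their exploration terms.

The bias caused by estimate-dependent sampling is known as the hot stove effect (Denrell & March, 2001; Denrell, 2024). Our lower bounds use this mechanism. The proofs also draw on exponential Bellman equations (Howard & Matheson, 1972), exponential drift estimates (Hajek, 1982), nested bounds for asynchronous iterations (Tsitsiklis, 1994), and the quasi-potential of Freidlin & Wentzell (1984).

## 7 Conclusion

We have determined the worst-case error of MQL and Boltzmann MQL under adaptive sampling up to universal constants. For each game, we have also found the worst long-run error to first order. Open questions include the worst case with fewer than $H^2+2$ states, the exact constant at fixed $\kappa$, and an analogue of Theorem 3 along a single trajectory.

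# Supplementary Materials

## A Proof of Proposition 1 and Proposition 2

*Proof of Proposition 1.* On $[-H,H]$, the function $f$ is concave, $f(u)\ge u$, and $3/5\le f'\le7/5$. The function $e^{\theta f}$ is also concave there, because
$$(e^{\theta f})''=\theta^2e^{\theta f}\big((f')^2-2\big)\le0.$$
For $|r|\le1$ and $|v|\le H$, concavity gives
$$f(r+\gamma v)\ge(1-\gamma)f(Hr)+\gamma f(v)\ge r+\gamma f(v).$$
By Jensen's inequality and the Bellman equation,
$$\mathbb E\,e^{\theta(r+\gamma f(V^*(s')))}\le\mathbb E\,e^{\theta f(r+\gamma V^*(s'))}\le e^{\theta f(Q^*(x))}.$$
This is the first claim. The second follows from Lemma 1 and
$$\langle\pi_{s,a},f(Q^*)\rangle\le f(\langle\pi_{s,a},Q^*\rangle)\le f(V^*(s)).\qquad\square$$

*Proof of Proposition 2.* Put $\ell=\ln(\hat\kappa|\mathcal A|)$ and $c_k=D_0\rho^k+4\theta H+H\ell/\lambda$. Define
$$Z_k(x)=e^{\lambda(Q_k(x)-f(Q^*(x))-c_k)},\qquad Y_k(s)=e^{\lambda\gamma(V_{Q_k}(s)-f(V^*(s))-c_k)-\ell}.$$
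Since $f(Q^*)+4\theta H\le Q^*+5\theta H^2$, it suffices to prove $\mathbb EZ_k(x)\le1$ for all $x$. This holds at $k=0$. Suppose that it holds at $k$. By (2) and Jensen's inequality,
$$\mathbb EY_k(s)\le e^{-\ell}\Big(\sum_a\langle\pi_{s,a},\mathbb EZ_k\rangle\Big)^\gamma\le1/\hat\kappa.$$

Fix $x$, and write $Z=Z_k(x)$, $p=p_k(x)$ and $d=d(x)$. Put
$$y=\theta D_0\rho^k/H\le2\theta\le2/5,\qquad\chi=e^{-y-4\theta^2}\le e^{-y-y^2}\le1-y.$$
Let $\tilde Z$ be $Z_{k+1}(x)$ with $c_k$ in place of $c_{k+1}$, so that $Z_{k+1}(x)=e^{d_{\min}y}\tilde Z$. If $x_k\ne x$, then $\tilde Z=Z$. If $x_k=x$, the update gives exactly
$$\tilde Z=\chi\,e^{\theta\eta(x,s_k')}Z^{1-\alpha}Y_k(s_k')^\alpha.$$
Set $\zeta=p/(\kappa d)\in[1/\kappa,1]$. The weighted arithmetic-geometric mean inequality gives
$$Z^{1-\alpha}Y^\alpha\le(1-2\alpha)Z+\alpha\zeta Z+\alpha Y/\zeta.$$
Let $\bar Y=\sum_{s'}P(s'|x)e^{\theta\eta(x,s')}Y_k(s')$. By (2), $\mathbb E\bar Y\le1/\hat\kappa$ and
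$$\mathbb E[\tilde Z|\mathcal F_k]\le\big[1-p(1-\chi)-\chi\alpha p(2-\zeta)\big]Z+\chi\alpha\kappa d\,\bar Y.$$
The bracket is nonnegative. Moreover $p\ge d$ and
$$p(2-\zeta)=\kappa d\,\zeta(2-\zeta)\ge\kappa d/\hat\kappa.$$
So the bracket is at most the constant $1-d(1-\chi)-\chi\alpha\kappa d/\hat\kappa$. Taking expectations gives
$$\mathbb E\tilde Z\le1-d(1-\chi)\le1-d_{\min}y.$$
Hence $\mathbb EZ_{k+1}(x)\le1$. Reflection gives the other sign. □

## B Proof of Theorem 2

Let $\nu$ be the law of $\sum_{i\ge0}\alpha(1-\alpha)^i\epsilon_i$, where the $\epsilon_i$ are independent fair signs. It is symmetric, supported in $[-1,1]$, and invariant under the update
$$W\leftarrow(1-\alpha)W+\alpha\epsilon.\tag{7}$$
The next lemma uses the blocking argument of Montgomery-Smith (1990).

**Lemma 2.** *For real $N\ge1$, let $h_N=\frac1{16}\sqrt{\min\{1,\alpha\ln(2N)\}}$. Then $\nu([h_N,1])\ge1/(11N)$.*

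*Proof.* Let $G=\min\{\lfloor1/\alpha\rfloor,\,1+\lfloor\log_{11}N\rfloor\}$. Then $\alpha G\ge\frac14\min\{1,\alpha\ln(2N)\}$.

Split the series into $G$ independent sums according to $i\bmod G$. Since $(1-\alpha)^{G-1}\ge1/e$, each sum $X$ has
$$\mathbb EX^2\ge\frac{\alpha^2e^{-2}}{1-(1-\alpha)^{2G}}\ge\frac{\alpha}{16G}.$$
Also $\mathbb EX^4\le3(\mathbb EX^2)^2$. By symmetry and the Paley–Zygmund inequality, $X\ge\frac12\sqrt{\mathbb EX^2}$ with probability at least $3/32>1/11$. This holds for all $G$ sums with probability at least $11^{-G}\ge1/(11N)$. Their total is then at least $\sqrt{\alpha G}/8\ge h_N$. □

The upper bound in Theorem 2 follows from Theorem 1 and $\|Q_k-Q^*\|\le2H$. For the lower bound we use three games.

Each game has absorbing states $\oplus$ and $\ominus$, with rewards $1$ and $-1$. Unused states are copies of $\oplus$. Entries whose initial value is not specified start at $Q^*$, and in these games they never change. We may use random initial data, because for each $k$ some realization gives at least the average error. Below, $c$ denotes positive universal constants.

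### B.1 The transient term

At one state $s$, let $x^\circ=(s,1,1)$ return to $s$ with reward $0$. The triples $(s,1,b)$ with $b>1$ move to $\oplus$ with reward $1$. The triples $(s,a,b)$ with $a>1$ move to $\ominus$ with reward $-1$. Then $V_{Q_k}(s)=Q_k(x^\circ)$ and $Q^*(x^\circ)=0$.

Start from $Q_0(x^\circ)=H$. Sample i.i.d., with probability $d_{\min}$ for $x^\circ$ and equal probabilities elsewhere. Then $\mathbb EQ_k(x^\circ)=H\rho^k$.

### B.2 The term $\ln(2n)$

Let every triple outside $\oplus$ and $\ominus$ have reward $0$ and move to one of these two states by a fair coin. There are $N\ge n/2$ such triples, and $Q^*=0$ on them.

Sample uniformly, and start the values $Q_0(x)/(\gamma H)$ independently from $\nu$. They follow (7), so at each time they are independent with law $\nu$. By Lemma 2,
$$\mathcal E_k\ge\gamma Hh_N(1-e^{-1/11})\ge cH\min\{1,\sqrt{\alpha\ln(2n)}\}.$$

### B.3 The term $H\ln(\hat\kappa m)$

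We prove an overestimation bound involving $\ell=\ln(\hat\kappa|\mathcal A|)$. Exchanging the players and negating the rewards in the construction gives the bound with $|\mathcal B|$.

**The game.** Let $J$ be the largest odd integer not exceeding $H$. Then $J\ge H/3$ and $\gamma^J\ge1/4$. The *inner states* are the pairs $(i,j)$ with $0\le j\le i<J$, and there are at most $H^2$ of them. Identify $(J,j)$ with $\oplus$ if $j>J/2$, and with $\ominus$ otherwise.

At $s=(i,j)$, each triple $(s,a,1)$ has reward $0$ and draws a fair sign. It moves to $s^+=(i+1,j+1)$ or $s^-=(i+1,j)$ accordingly. If these states coincide, the sign is private randomness of the rule. Triples with $b>1$ move to $\oplus$ with reward $1$, so their entries equal $H$. Under either order of play,
$$V_{Q_k}(s)=\max_aQ_k(s,a,1).$$
By symmetry, $V^*(0,0)=0$.

**The rule.** Put $N=\kappa|\mathcal A|$. For each inner $s$ and each $a$, keep a counter $W_k(s,a)$. Update it by (7), using the drawn sign, whenever $(s,a,1)$ is sampled. Define
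$$\phi(w)=\frac1{1+\kappa}\ \text{ if }w\ge h_N,\qquad\phi(w)=\frac\kappa{1+\kappa}\ \text{ otherwise}.$$
At each step, draw a pair $(s,a)$ uniformly and independently of the past.

- If $s$ is not inner, choose $b$ uniformly.
- If $s$ is inner, choose $b=1$ with probability $\phi(W_k(s,a))$. Otherwise choose $b>1$ uniformly, or sample $(\oplus,a,1)$ if $|\mathcal B|=1$.

Each sampling probability varies by a factor of at most $\kappa$ and is at least $1/(2\kappa n)$. Thus Assumption 1 holds.

Let $\tilde\nu$ be the probability measure proportional to $\nu/\phi$. Since $\phi\tilde\nu$ is proportional to $\nu$, the law $\tilde\nu$ is invariant under applying (7) with probability $\phi(W)$. Start the counters independently from $\tilde\nu$.

Let $\mathcal G$ be generated by the whole sequence of drawn pairs. Given $\mathcal G$, the counter histories of different pairs are independent, including their update decisions and signs. Each $W_k(s,a)$ has conditional law $\tilde\nu$.

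**The bias of one coin.** Let $a_k^*(s)$ be the first action with $W_k(s,a)\ge h_N$, or action $1$ if there is none. Put
$$q=\nu([h_N,1]),\qquad u=\frac q{1-q}\ge\frac1{11N},\qquad\mu=\mathbb E_\nu[W\mid W\ge h_N]\ge h_N.$$
Since $\nu$ is centered, $\mathbb E_\nu[W\mid W<h_N]=-u\mu$. Both conditional means are unchanged under $\tilde\nu$, while $\tilde\nu(W<h_N)=1/(1+\kappa u)$. Therefore
$$\beta:=\mathbb E[W_k(s,a_k^*(s))\mid\mathcal G]=\mu\Big(1-\frac{1+u}{(1+\kappa u)^{|\mathcal A|}}\Big)\ge\mu\frac{(N-1)u}{1+Nu}\ge\frac{h_N}{12}\Big(1-\frac1N\Big).$$
If $N\ge2$, use $\ell\le\ln N$. If $N<2$, then $|\mathcal A|=1$ and $\ell\le(\kappa-1)^2\le4(1-1/N)^2$. In both cases,
$$\beta\ge c\sqrt{\min\{1,\alpha\ell\}}.\tag{8}$$

**Propagation.** Set $v(\oplus)=H$ and $v(\ominus)=-H$. Going backward through the layers, define
$$g_s(w)=\gamma\Big[\frac{1+w}2v(s^+)+\frac{1-w}2v(s^-)\Big],\qquad v(s)=g_s(\beta).$$
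Start from $Q_0(s,a,1)=g_s(W_0(s,a))$. The map $g_s$ is affine and $g_s(\pm1)=\gamma v(s^\pm)$, so unrolling the update gives
$$Q_k(s,a,1)=g_s(W_k(s,a))+\gamma\sum_{j<k:\,x_j=(s,a,1)}\alpha(1-\alpha)^{N_{j,k}}(V_{Q_j}-v)(s_j').$$
Here $N_{j,k}$ counts the visits to $(s,a,1)$ strictly between $j$ and $k$.

Take $a=a_k^*(s)$. Given $\mathcal G$, this action, the visit times, the weights and the successors are functions of the counter histories at $s$. The processes $V_{Q_j}(s^\pm)$ are functions of the histories in later layers, and are therefore independent of them. Backward induction on the layer gives
$$\mathbb E[V_{Q_k}(s)\mid\mathcal G]\ge g_s(\beta)=v(s)\qquad\text{for all }k.$$

We have $v(0,0)=\gamma^JH\,M(\beta)$, where $M(z)$ is the expected majority of $J$ independent signs of mean $z$. The function $M$ is increasing, $M(0)=0$, and
$$M'(z)=J\binom{J-1}{(J-1)/2}2^{-(J-1)}(1-z^2)^{(J-1)/2}.$$
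The central binomial probability here is at least $1/\sqrt{2J}$. The last factor is at least $1/2$ for $0\le z\le J^{-1/2}$. Hence $M(\beta)\ge\frac13\min\{1,\beta\sqrt J\}$. By (8),
$$\mathbb E\|(Q_k-Q^*)^+\|\ge\mathbb EV_{Q_k}(0,0)\ge cH\min\{1,\sqrt{\alpha H\ell}\}.$$

As $k\to\infty$, this bound holds from any initial table. Indeed, the rule does not read the table. The distance between two runs on the same samples shrinks by a factor $1-\alpha/H$ each time all triples have been updated again.

### B.4 Completion of the proof

The largest of the three lower bounds is at least their average. This gives the order of $\mathcal E_k$.

For the upper bound in (4), take $\alpha=\varepsilon^2/(100H^2L)$ and $k\ge H\ln(4H/\varepsilon)/(\alpha d_{\min})$.

Conversely, if $\mathcal E_k\le\varepsilon$ and $\varepsilon/H$ is small, then $\alpha\le\varepsilon^2/(cH^2L)$ and $\rho^k\le\varepsilon/H$. Since $\ln(1/\rho)\le2\alpha d_{\min}/H$, the lower bound in (4) follows. □

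## C Auxiliary lemmas for Theorem 3

**Lemma 3.** *Take any sampling rule, $K\ge0$ and $\delta\in(0,1)$, and put $\ell=\ln(2(n+\alpha K)/\delta)$. With probability at least $1-\delta$,*
$$\max_{k\le K}\|Q_k-Q^*\|\le D_0+5\sqrt{\alpha H^3\ell}.$$

*Proof.* We may assume $\sqrt{\alpha H\ell}\le2/5$, since otherwise the bound exceeds $2H$. Take $\theta=\sqrt{\alpha H\ell}/(2H)$, $\lambda=\theta/\alpha$ and
$$Z_k(x)=\exp\{\lambda(Q_k(x)-f(Q^*(x))-D_0)-\gamma H\ell\}.$$
Let $\tau$ be the first time some $Z_k(x)$ exceeds $e^\ell$. For $k<\tau$ we have $Q_k-f(Q^*)\le D_0+H\ell/\lambda$. The second part of (2) then gives
$$Z_{k+1}(x_k)\le Z_k(x_k)^{1-\alpha}e^{\theta\eta(x_k,s_k')}.$$
By the first part of (2) and $Z^{1-\alpha}\le Z+\alpha$, the process $\sum_xZ_{k\wedge\tau}(x)-\alpha(k\wedge\tau)$ is a supermartingale. It starts at or below $n$, so
$$\mathbb P(\tau\le K)\le(n+\alpha K)e^{-\ell}=\delta/2.$$
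Before $\tau$, we have $Q_k-Q^*\le D_0+\theta H^2+H\ell/\lambda\le D_0+5\sqrt{\alpha H^3\ell}$. Reflection completes the proof. □

**Lemma 4.** *The map $\Psi_w$ is monotone and is a $\gamma$-contraction. Moreover,*
$$(F_x^+)^2\le2\Phi_x\le H(F_x^+)^2.\tag{9}$$
*To the right of the root of $F_x(Q,\cdot)$, the function $\sqrt{2\Phi_x(Q,\cdot)}$ has slope in $[H^{-1/2},1]$. Consequently, for $w'\ge w\ge0$,*
$$w'-w\le\Psi_{w'}Q-\Psi_wQ\le\sqrt H\,(w'-w).\tag{10}$$

*Proof.* The function $F_x$ is nonincreasing in $Q$, so $\Psi_w$ is monotone. Its difference quotients in $z$ lie in $[1/H,1]$. For $c\ge0$,
$$F_x(Q+c,z+\gamma c)\ge F_x(Q+c,z+c)-(1-\gamma)c=F_x(Q,z).$$
Thus $\Psi_w(Q+c)\le\Psi_wQ+\gamma c$. Together with monotonicity, this gives the contraction.

Almost everywhere, $\partial_z(F_x^+)^2$ lies between $2F_x^+/H$ and $2F_x^+$. Integration gives (9). The slope of $\sqrt{2\Phi_x}$ is $F_x^+/\sqrt{2\Phi_x}$, which gives the remaining claims. □

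Since $\Psi_0Q^*=Q^*$, Lemma 4 yields $t\sigma\le Q_t^U-Q^*\le H^{3/2}t\|\sigma\|$.

## D Proof of Theorem 3

### D.1 Localization

Write $d=d_{\min}$ and $\Lambda=\ln(1/d)$. Then $t^2=\alpha\Lambda$, $\Lambda\to\infty$ and $t\to0$. Fix $\varepsilon\in(0,1)$. Implicit constants may depend on the game and on $\varepsilon$.

Consider a deterministic time $k_0$ with $2H\rho^{k_0}\le t$, and the window $I=[k_0,\,k_0+\Lambda^3/(\alpha d)]$. Call an event *likely* if its probability tends to one, uniformly over such $k_0$ and over the rules considered.

Theorem 1 applies with $\kappa=1/d$, so $L=O(\Lambda)$. Integrating its tail bound gives
$$\mathbb E\|Q_k-Q^*\|^2=O(t^2)\qquad(k\ge k_0).\tag{11}$$
Now use Theorem 1 at time $k_0$, and Lemma 3 conditionally from that time, both with $\delta=d$. They give a constant $C$, depending only on the game, such that it is likely that
$$Q_k\in\mathcal N:=\{Q:\|Q-Q^*\|\le Ct\}\qquad\text{for all }k\in I.\tag{12}$$
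Enlarge $C$ so that $Q_t^U,Q_t^L\in\mathcal N$. Fix an integer $R\ge1$ with $2C\gamma^R\le\varepsilon$.

A visit to $x$ changes $z=Q_k(x)$ by $\alpha(\xi-F_x(Q_k,z))$, where $\xi$ is the sampled target minus its conditional mean. The change is at most $2\alpha H$ in absolute value, and $|\xi|\le2H$.

When $Q_k\in\mathcal N$, we have $|F_x(Q_k,z)|\le2Ct$, and $\xi$ has conditional variance $\sigma(x)^2+O(t)$. Taylor expansion then gives
$$\ln\mathbb E_k e^{u\xi}=\tfrac12u^2\big(\sigma(x)^2+O(t)\big)\qquad\text{for }u=O(t).\tag{13}$$
Here $\mathbb E_k$ conditions on $\mathcal F_k$ and $x_k=x$. We write $z'$ for the updated entry.

### D.2 Upper bound

Put $K_1=\lceil2\Lambda^2/(\alpha d)\rceil$.

**Claim.** *Let $U=Q^*+O(t)$ and $k_1\in I$ be deterministic. The following implication is likely. If $Q_k\in\mathcal N$ and $Q_k\le U$ for all $k\ge k_1$ in $I$, then $Q_k\le\Psi_{t(\sigma+2\varepsilon)}U$ for all $k\ge k_1+K_1$ in $I$.*

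*Proof.* Fix $x$, and put
$$\varsigma=\sigma(x)+\varepsilon,\qquad\psi(z)=\exp\Big\{\frac{2\Phi_x(U,z)}{\alpha\varsigma^2}\Big\}.$$
Consider a visit to $x$ with $Q_k\in\mathcal N$ and $Q_k\le U$. Let $\varphi=F_x(U,z)^+=O(t)$. Monotonicity gives $\varphi F_x(Q_k,z)\ge\varphi^2$. Since $F_x^+$ is 1-Lipschitz in $z$,
$$\Phi_x(U,z')\le\Phi_x(U,z)+\varphi(z'-z)+2\alpha^2H^2.$$
Applying (13) with $u=2\varphi/\varsigma^2$ gives
$$\ln\frac{\mathbb E_k\psi(z')}{\psi(z)}\le-\frac{2\varphi^2}{\varsigma^2}\Big(1-\frac{\sigma(x)^2+O(t)}{\varsigma^2}\Big)+\frac{4\alpha H^2}{\varsigma^2}\le-c_1\varphi^2+c_2\alpha,$$
with positive constants $c_1,c_2$. If the last expression exceeds $-\alpha$, then $\varphi^2=O(\alpha)$, and (9) gives $\psi(z)=O(1)$. In all cases,
$$\mathbb E_k\psi(z')\le e^{-\alpha}\psi(z)+c_3\alpha\tag{14}$$
for a constant $c_3>0$.

Let $\psi_j$ be the value of $\psi$ after the $j$-th visit to $x$ from time $k_1$. Set it to zero if the condition "$Q_k\in\mathcal N$ and $Q_k\le U$" has failed between $k_1$ and that visit. Set $\psi_0=0$ if it fails at $k_1$. This sequence obeys (14), and $\psi_0\le e^{O(\Lambda)}$ by (9). Hence $\mathbb E\psi_{j_0}=O(1)$ for $j_0=\lceil\Lambda^2/\alpha\rceil$.

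Let $j_1=\lceil\Lambda^3/(\alpha d)\rceil$. For $j_0\le j\le j_1$, the process $\psi_j+c_3\alpha(j_1-j)$ is a nonnegative supermartingale. The probability that some such $\psi_j$ exceeds
$$\Theta=d^{-(\sigma(x)+2\varepsilon)^2/\varsigma^2}$$
is therefore $O(\Lambda^3/(d\Theta))=o(1)$. The inequality $\psi(z)\le\Theta$ is equivalent to $z\le(\Psi_{t(\sigma+2\varepsilon)}U)(x)$.

Finally, the number of visits to $x$ in $K_1$ steps stochastically dominates a $\mathrm{Binomial}(K_1,d)$ variable, so it is likely to be at least $j_0$. A union bound over $x$ proves the claim. □

Set $U_0=Q^*+Ct$ and $U_{i+1}=\Psi_{t(\sigma+2\varepsilon)}U_i$. Lemma 4 gives
$$\|U_{i+1}-Q_t^U\|\le\gamma\|U_i-Q_t^U\|+2\sqrt H\varepsilon t.$$
Eventually $k_0+RK_1\in I$. By (12) and $R$ applications of the claim, it is likely that
$$Q_{k_0+RK_1}\le U_R\le Q_t^U+(1+2H^{3/2})\varepsilon t.$$
Reflection gives the corresponding bound from below. By (11) and the Cauchy–Schwarz inequality, the exceptional event contributes $o(t)$ to the expected error. Since $k_0$ is any sufficiently large time, uniformly over rules,
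$$\limsup_k\mathbb E\|Q_k-Q^*\|\le\Gamma(t)+(1+2H^{3/2})\varepsilon t+o(t).\tag{15}$$

### D.3 Lower bound

If $\sigma=0$, then $\Gamma=0$ and there is nothing to prove. Otherwise $n\ge2$. By reflection, we may assume that $\Gamma(t)=Q_t^U(x^*)-Q^*(x^*)$ for some $x^*$.

Choose $c\in(0,1/2]$ such that
$$\big((\sigma(x)-\varepsilon/\sqrt H)^+\big)^2\le(1-2c)\sigma(x)^2\qquad\text{for all }x.$$
Put $K_2=\lceil d^{c/2-1}/\alpha\rceil$ and $K=RnK_2$. Eventually $k_0+K\in I$.

**The rule.** To *focus on $x$* means to give probability $d$ to each other triple and the rest to $x$. For small $d$, the probability of $x$ is at least $1/2$.

A *stage for $x$* begins at a stopping time $\tau$. It sets
$$U=Q_\tau-\varepsilon t,\qquad z^\dagger=(\Psi_{t\sigma}U)(x)-\varepsilon t,$$
and focuses on $x$ until the first of the following events:

(a) $Q_k(x)\ge z^\dagger$;

(b) $Q_k\notin\mathcal N$;

(c) $Q_k(y)<U(y)$ for some $y\ne x$;

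(d) $K_2$ steps have elapsed.

The stage *succeeds* if (a) holds at its end and (b)–(d) do not. A *sweep* consists of one stage for each triple. Starting at each multiple $k_0$ of $K$, the rule performs $R$ sweeps. It then focuses on a triple other than $x^*$ until time $k_0+K$.

**Entries out of focus barely move.** Consider a stage, or the final part of a period, stopped when $Q_k$ leaves $\mathcal N$. An entry out of focus receives at most $Kd=O(d^{c/2}/\alpha)$ updates in expectation.

Its total absolute drift therefore has expectation $O(td^{c/2})=o(t)$. Its martingale part has variance $O(\alpha d^{c/2})=o(t^2)$. By the inequalities of Markov and Doob, it is likely to stay within $\varepsilon t$ of its starting value. Together with (12), this shows that (b) and (c) have probability $o(1)$.

**Stages finish in time.** While a stage runs, $z=Q_k(x)<z^\dagger$ and $F_x(Q_k,z)\le F_x(U,z)$. We show that its expected number of visits to $x$ is $O(d^{c-1}/\alpha)$.

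Suppose first that $\sigma(x)=0$. Then $z^\dagger$ lies $\varepsilon t$ below the root of $F_x(U,\cdot)$. Each visit raises $z$ by at least $\alpha\varepsilon t/H$ in conditional mean. The total rise is at most $2Ct+2\alpha H=O(t)$. Optional stopping gives $O(1/\alpha)$ expected visits.

Now let $\sigma(x)>0$. Put $\varepsilon_1=c\sigma(x)^2/(4C)$ and
$$\psi(z)=\exp\Big\{\frac2{\alpha\sigma(x)^2}\big[\Phi_x(U,z)+\varepsilon_1t\,(z-Q^*(x))\big]\Big\}.$$
The slope bound in Lemma 4 gives $2\Phi_x(U,z)\le(1-2c)t^2\sigma(x)^2$ for $z\le z^\dagger$. On $\mathcal N$, the linear term contributes at most $c\Lambda/2$ in absolute value to the exponent. So, while the stage runs,
$$d^{c/2}\le\psi(z)\le d^{-1+3c/2}.$$
One update changes $\ln\psi$ by $O(t)$. In a stage of positive length, the terminal value is thus at most $2d^{-1+3c/2}$.

Let $\varphi=F_x(U,z)^++\varepsilon_1t$ and $u=2\varphi/\sigma(x)^2=O(t)$. Convexity of $\Phi_x(U,\cdot)$ and (13) give, eventually,
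$$\ln\frac{\mathbb E_k\psi(z')}{\psi(z)}\ge u\big[-F_x(Q_k,z)+\varphi(1+O(t))\big]\ge u\big(\varepsilon_1t-O(t^2)\big)\ge\frac{\varepsilon_1^2\alpha\Lambda}{\sigma(x)^2}\ge\alpha.$$
Each visit therefore raises $\psi$ by at least $\alpha d^{c/2}$ in conditional mean. Optional stopping bounds the expected number of visits by $2d^{c-1}/\alpha$.

The expected duration of a stage is at most twice its expected number of visits to $x$. By Markov's inequality, (d) has probability $O(d^{c/2})$. Hence it is likely that all $Rn$ stages of a period succeed.

**Successful sweeps approach $Q_t^U$.** In a successful stage, the entry in focus ends no lower than it began. Every other entry falls by at most $\varepsilon t$.

Let $\Delta=\|(Q_t^U-Q_k)^+\|$ at the start of a sweep. Each stage of that sweep has $U\ge Q_t^U-\Delta-n\varepsilon t$. By Lemma 4, it ends with
$$Q_k(x)\ge Q_t^U(x)-\gamma(\Delta+n\varepsilon t)-\varepsilon t.$$
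Later stages of the sweep lower this entry by at most $(n-1)\varepsilon t$. So the sweep replaces $\Delta$ by at most $\gamma\Delta+2n\varepsilon t$.

Initially $\Delta\le2Ct$, so after $R$ sweeps $\Delta\le(1+2nH)\varepsilon t$. The final part of the period is likely to move entry $x^*$ by at most $\varepsilon t$. It is thus likely that
$$Q_{k_0+K}(x^*)-Q^*(x^*)\ge\Gamma(t)-(2+2nH)\varepsilon t.$$
This holds for every sufficiently large multiple $k_0$ of $K$, and $\Gamma(t)=O(t)$. For this rule,
$$\limsup_k\mathbb E\|Q_k-Q^*\|\ge\Gamma(t)-(2+2nH)\varepsilon t-o(t).$$
Combining this with (15) and letting $\varepsilon\downarrow0$ proves the theorem. □

## E Proof of Theorem 4

For $v\in\mathbb R^N$, Proposition 5 of Jeong & Lee (2025) states that
$$0\le\max v-h^\omega(v)\le\frac{\ln N}\omega,\qquad0\le h^{-\omega}(v)-\min v\le\frac{\ln N}\omega.$$
Apply the first bound to the outer operator and then the second to the inner one. The smoothed value differs from $\max_a\min_b$ by at most $\ln(m)/\omega$.

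Run both algorithms from the same table on the same samples. This is allowed because a rule may depend on the whole history. Put $B=\gamma H\ln(m)/\omega$. Since $(1-\alpha)B+\alpha\gamma(B+\ln(m)/\omega)=B$, induction gives
$$\|Q_k^{bz}-Q_k\|\le B\qquad\text{for all }k.\tag{16}$$
This proves (6) and the extension of Theorem 3. With $\|Q_k^{bz}-Q^*\|\le2H$, it also proves the upper bound on $\mathcal E_k^{bz}$.

For the lower bound, the two algorithms coincide when $m=1$. Suppose that $m=|\mathcal B|\ge2$, the case $m=|\mathcal A|$ being symmetric. Put $g=\min\{1,\ln(m)/\omega\}$. Make every state absorbing, with reward $0$ for $b=1$ and reward $g$ otherwise. Then $Q^*=r$, and
$$\bar r:=h^{-\omega}(r)=g\,\frac{(m-1)e^{-\omega g}}{1+(m-1)e^{-\omega g}}\ge\frac g3.$$
The table $r+\gamma H\bar r$ has norm at most $H$ and is unchanged by every Boltzmann update. Starting there gives $\mathcal E_k^{bz}\ge Hg/6$.

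If $g=1$, this already has the required order. If $g<1$, then (16) gives
$$\mathcal E_k\le\mathcal E_k^{bz}+Hg\le7\mathcal E_k^{bz}.$$
Theorem 2 and $\mathcal E_k^{bz}\ge Hg/6$ complete the proof. □
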